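# Stability in Networks: Existence without Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under supermodularity, stable matchings are sorted and efficient. We ask what remains of this when agents have a fixed quota $\kappa$ of links and also benefit from indirect connections, which decay at a constant rate $\delta$. Suppose the values of connections differ by a factor of at most $\rho$. For every $\delta\in(0,1)$ and every sufficiently large even quota we construct networks, for an infinite sequence of population sizes $n$, that are exactly pairwise stable whoever occupies which position. They withstand all coalitions of up to $\kappa/(200\rho)$ agents. Along this sequence, with finitely many types, every pattern of mixing consistent with the population shares is a limit of stable networks. This includes negative sorting under supermodularity. The networks attain at most a share $n^{-\gamma+o(1)}$ of maximal welfare, where $\gamma>0$. Finally we show the limits to existence. If values are smooth and increasing in the partner's type, and all types are distinct, then in a large population every network is blocked by at most $2\kappa+3$ agents, for any $\delta\in(0,1)$ and $\kappa\ge2$.

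*Keywords:* assortative matching; network formation; network externalities; existence; price of anarchy.

## 1. Introduction

Friends and collaborators tend to resemble one another. The standard explanation is that of Becker (1973): when types are complements, any unsorted matching is broken up by a pair who prefer each other to their partners. The argument presumes that a partner is valued only for her own type. In a network she is also valued for the people she gives access to.

Bjerre-Nielsen (2015) brings the two motives together by adding types and a quota of links to the connections model of Jackson and Wolinsky (1996). As in matching, a pair may drop old partners while forming a new link. This makes stability demanding, and he identifies existence as a serious caveat. Under constant decay his stable networks with a quota are built from *local trees*, which are generalized Moore graphs. We know of no infinite family of these for any fixed quota above two. His result on large populations describes strongly stable networks if there are any.

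Three questions are thus left open. Can a large population with a fixed quota be stable? If so, does complementarity force it to sort? How much welfare can it lose? The difficulty is that each agent has about $n$ alternatives to each of her $\kappa$ partners, and none of them may offer a joint gain, however small.

**Contributions.** The first contribution is existence. Suppose values differ by a factor of at most $\rho$, the quota is even and large, and $\delta\kappa\ge1000\rho$. Theorem 1 gives explicit networks, for a geometric sequence of population sizes, in which every move by at most $\kappa/(200\rho)$ agents strictly lowers their total utility. Stability is exact and needs no transfers. The same network works for all values in the given range.

The second contribution concerns sorting and welfare under the same conditions. Theorem 2 shows that, with finitely many types, stability places no restriction on the limiting frequency of links between types. It also shows that the loss from a stable network can be a power of the population size. Some other network multiplies the utility of every agent by at least $n^{\gamma-o(1)}$.

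The final contribution is to mark the limits. Proposition 3 shows that stability for all values requires $\delta\kappa\ge(\rho-1)(1-\delta)$. Theorem 3 shows that in a large population with distinct types, and smooth values increasing in the partner's type, no network withstands coalitions of size $2\kappa+3$. Where both theorems apply, existence therefore ends at a coalition size proportional to the quota.

**Related literature.** Bjerre-Nielsen (2015) and de Martí and Zenou (2017) show that segregation can be stable and inefficient. The former also shows that sorting can fail under externalities. His example is a star, in a model with linking costs in place of a quota. Billand et al. (2012) support arbitrary networks as equilibria of one-sided link formation by choosing heterogeneous parameters. We fix the network first and allow any values afterwards.

When links are directed and chosen unilaterally, Laoutaris et al. (2008) prove existence for identical agents with a budget of links. Celis and Mousavifar (2017) find Kautz graphs, which are built by shifting words, to be stable in a model of information networks. Alon et al. (2013) study undirected networks in which no agent gains from swapping a link. A recent preprint (arXiv:2612.27395) constructs strict equilibria of their game with diameter of order $\sqrt{\log n/\log\log n}$, and Cames van Batenburg and Korsky (2026) construct nearly Moore graphs of any fixed diameter. In both cases degrees grow with the population. Our quota stays fixed, and our networks are polynomially far from the Moore bound.

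The construction uses known ingredients: the graph of de Bruijn (1946), lifts by voltages (Gross and Tucker, 1987), and adjacency defined by products in a finite field (see Lazebnik and Woldar, 2001). What is new is a lift in which every link is irreplaceable. Theorem 3 is in the spirit of Koopmans and Beckmann (1957), who show that prices may fail to sustain any assignment of interacting plants to locations.

**Paper organization.** Section 2 sets out the model. Section 3 states the results on existence, sorting and welfare, and Section 4 describes the networks behind them. Section 5 gives the limits and Section 6 concludes. Auxiliary results are in Appendix A and proofs in Appendix B.

## 2. Model

We use the model of Bjerre-Nielsen (2015) with a degree quota and constant decay. There is a set $N$ of $n$ agents, and agent $i$ has a type $x_i\in X\subset\mathbb R$.

**Linking and networks.** A *network* $\mu$ is a set of undirected links in which each agent has at most $\kappa$ links. A *move* by a coalition $t\subseteq N$ leads to a different network, which also respects the quota. Each added link must join two members of $t$, and each deleted link must involve a member.

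**Network measures.** Let $\nu_i$ be the set of partners of $i$. Let $p_{ij}$ be the distance between $i$ and $j$, which is infinite if no path joins them, and write $B_r(i)=\{j:p_{ij}\le r\}$. The *mixing pattern* $\pi_\mu(x,x')$ is the share of ordered linked pairs that have types $(x,x')$. A network is *perfectly sorted* if all links join agents of equal type.

**Utility.** For a decay factor $\delta\in(0,1)$ the utility of $i$ is

$$
u_i(\mu)=\sum_{j\ne i}w_{ij}z_{ij}=(1-\delta)\sum_{r\ge1}\delta^{r-1}\sum_{j\in B_r(i)\setminus\{i\}}z_{ij},\qquad w_{ij}=\delta^{p_{ij}-1}.\tag{1}
$$

Here $z_{ij}=z(x_i,x_j)>0$ is the value of $j$ to $i$. Becker's condition is that $z(x,x')+z(x',x)$ be supermodular. Values have *spread* $\rho$ if $1\le z_{ij}\le\rho$ for all $i\neq j$. After a change of units, any positive continuous $z$ on a compact set of types has a finite spread. Welfare is $U(\mu)=\sum_iu_i(\mu)$.

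**The game framework.** Agent $i$ receives a net transfer $\tau_{ij}=-\tau_{ji}$ from $j$, and her payoff is $u_i+\sum_j\tau_{ij}$. The members of a moving coalition may reset the transfers among themselves. A transfer between a member and an outsider is cancelled if a link between them is deleted, and is otherwise unchanged.

**Stability.** A coalition *blocks* if it has a move that strictly raises the payoff of all its members. A network is *$s$-stable* if there are transfers under which no coalition of at most $s$ agents blocks. *Pairwise stability* is the case $s=2$ and *strong stability* is the case $s=n$. We will establish a more demanding property.

**Definition 1.** A network is **robustly $s$-stable** at spread $\rho$ if, for all values $z_{ij}\in[1,\rho]$, every move by a coalition of at most $s$ agents strictly lowers the sum of its members' utilities.

Such a network is $s$-stable with zero transfers. It remains so however the agents are permuted among its positions.

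## 3. Sorting in type

### 3.1. Existence

We begin with a small network in which access matters more than type.

**Example 1.** The graph of Hoffman and Singleton (1960) has 50 agents with seven links each. It has diameter two and no cycle shorter than five. Let $\kappa=7$ and suppose $i$ drops her partner $k$ in order to link with $j$.

Only $j$ comes closer to $i$, which is worth at most $(1-\delta)\rho$. Agent $k$ moves further away. So do at least five of the six other partners of $k$, since only one of them equals $j$ or is linked to $j$. The change in the utility of $i$ is thus at most $(1-\delta)(\rho-1-5\delta)$, and the same bound holds for $j$. The network is robustly 2-stable if $\rho<1+5\delta$.

The example relies on the population being small enough for everyone to be within two steps. Our main result obtains the same conclusion for unbounded populations, under the following condition.

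**Condition 1.** The quota $\kappa=2d$ is even, $\delta\kappa\ge1000\rho$, and $q$ is a prime power with $d\le q\le d+d/(500\rho)$.

If $d$ is a prime power we may take $q=d$. By the prime number theorem, for any given $\rho\ge1$ and $\delta\in(0,1)$ the condition can be met for every sufficiently large even $\kappa$.

**Theorem 1.** *Suppose Condition 1 holds. For every $L\in\{4,7,10,\dots\}$ there is a connected network $\mu_L$ on $n_L=3qd^L$ agents, each with $\kappa$ links, which is robustly $s$-stable at spread $\rho$ for all $s\le\kappa/(200\rho)$. In particular it is pairwise stable. A move by such a coalition lowers its total utility by at least $\frac13(1-\delta)(\delta d)^L$ for each link deleted.*

The quota, the decay and the spread stay fixed as $L$ grows. The loss from deviating grows without bound, so a bounded subsidy for new links cannot induce a pair to move once the population is large.

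### 3.2. Sorting and welfare

Since the network is stable for any placement of agents, we may choose the placement.

**Theorem 2.** *Suppose Condition 1 holds, $X$ is finite and values have spread $\rho$. Consider populations of size $n=n_L$ in which the share of each type $x$ converges to $\varphi_x>0$. Let $\pi$ be any symmetric probability distribution on $X\times X$ with marginal $\varphi$. Then:*

*(i) the agents can be placed in the stable networks $\mu_L$ so that $\pi_{\mu_L}\to\pi$;*

*(ii) for any placement there is a perfectly sorted network in which every agent has at least $n^{\gamma-o(1)}$ times her utility in $\mu_L$, where*

$$
\gamma=\ln\frac1\delta\cdot\left(\frac1{\ln(\kappa/2)}-\frac1{\ln(\kappa-1)}\right)>0 .
$$

*In particular $U(\mu_L)/\max_\mu U(\mu)\le n^{-\gamma+o(1)}$.*

Symmetry and the marginal are accounting identities when everyone uses her quota, so part (i) says that stability adds no restriction. With two equally large groups, for example, the share of links across groups can converge to any number in $[0,1]$, even under supermodularity. Part (ii) also applies when there is a single type. The loss is therefore caused by the shape of the network, and no reassignment of positions can remove it.

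The same networks sustain exact segregation when other types are of little value. This gives a counterpart for unbounded populations to Theorem 2 of Bjerre-Nielsen (2015), with no need for local trees.

**Proposition 1.** *Suppose Condition 1 holds and each type has $n_L$ agents. Let $z(x,x)\in[1,\rho]$, and let $z(x,x')\le(1-\delta)/(4\delta\kappa)$ for $x\ne x'$. Then the perfectly sorted network in which each type forms a copy of $\mu_L$ is pairwise stable.*

## 4. Network structure

Let $F$ be the field with $q$ elements. Fix an alphabet $A\subseteq F$ of $d$ letters and an integer $L\ge4$ with $L\equiv1\pmod 3$. Put

$$
m=q-d,\qquad\Lambda=d^{L-1}.
$$

**Definition 2.** A **position** in $\mu_L$ is a triple $i=(a,y,h)$ consisting of a *word* $a=(a_1,\dots,a_L)\in A^L$, a *checksum* $y\in F$ and a *phase* $h\in\mathbb Z/3\mathbb Z$. For every $c\in A$, position $i$ is linked to a forward partner $i_c^+$ and a backward partner $i_c^-$:

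$$
\begin{aligned}
i_c^+&=\big((a_2,\dots,a_L,c),\ y+c(a_1+a_L),\ h+1\big),\\
i_c^-&=\big((c,a_1,\dots,a_{L-1}),\ y-a_L(c+a_{L-1}),\ h-1\big).
\end{aligned}\tag{2}
$$

Position $j$ is a forward partner of $i$ exactly when $i$ is a backward partner of $j$. The $2d$ partners are distinct, so every position has $\kappa$ links. We identify agents with their positions.

Each coordinate has its own role. Shifting the word lets an agent reach any other word in $L$ steps, and one more step usually lets her choose the checksum too. The phase keeps forward routes from duplicating backward routes. The checksum pairs each new letter with the letter it displaces. As a result, the set of agents that a partner reaches in $L$ forward steps depends on her entire position, and nobody else reaches much of it as quickly.

**Proposition 2.** *Under Condition 1 the following hold in $\mu_L$ for all agents $i$ and $j$.*

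*(a) $|B_r(i)|\le9d^r$ for all $r\ge0$, and $B_{L+3}(i)=N$.*

*(b) Few agents are far from $i$:*

$$
|B_L(j)\setminus B_{L+1}(i)|\le(44m+23)\Lambda,\qquad|B_L(j)\setminus B_{L+2}(i)|\le11\Lambda,\qquad|N\setminus B_{L+2}(i)|\le m\Lambda .
$$

*(c) For each partner $k$ of $i$ there is a set $E_{ik}\subseteq B_{L+1}(i)\setminus\{i\}$ of at least $(d-16)\Lambda$ agents, such that every walk of length at most $L+1$ from $i$ to $E_{ik}$ begins with the link $ik$. If $j\ne k$ then $|E_{ik}\cap B_L(j)|\le11\Lambda$.*

By (c), dropping a link pushes about $d^L$ agents further away, and a new partner brings back few of them. By (a) and (b), a new partner offers little else. Part (a) also explains the inefficiency. Reversing direction erases the letter just written, so neighborhoods grow at rate $\kappa/2$ although the quota permits $\kappa-1$. A small coalition cannot profit from repairing this, because its existing links fit together so well at long range.

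## 5. Limits to stability

Theorem 1 assumes that spillovers are large relative to the spread, and that coalitions are small relative to the quota. Restrictions of both kinds are needed.

**Proposition 3.** *Suppose $n>\kappa+1$ and $\delta\kappa<(\rho-1)(1-\delta)$. Then no network is robustly 2-stable at spread $\rho$.*

For $\delta\le1/2$ and $\rho\ge4$, robust stability thus requires $\delta\kappa\ge\rho/4$. In this range the bound on $\delta\kappa$ in Condition 1 is right up to a constant factor.

The next result allows arbitrary transfers and does not use Condition 1.

**Theorem 3.** *Let $\kappa\ge2$ and $\delta\in(0,1)$. Let types lie in a compact interval $I$, and let $z:I^2\to(0,\infty)$ be twice continuously differentiable with $\partial_2z>0$. There is an $n_0$ such that, if $n\ge n_0$ and all types are distinct, no network is $(2\kappa+3)$-stable. In particular no network is strongly stable.*

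Two agents of nearly equal type can exchange positions with the consent of their partners. The exchange benefits an agent two steps from the position that receives the higher type, and harms those two steps from the other position. The coalition can invite a beneficiary to pay for the exchange while ignoring those it harms. This works however small $\delta$ is.

Theorems 1 and 3 together locate the end of existence.

**Corollary 1.** *Suppose Condition 1 holds, $z$ is as in Theorem 3 with spread $\rho$, and there are $n_L$ agents of distinct types. For large $L$, the largest $s$ for which an $s$-stable network exists satisfies*

$$
\lfloor\kappa/(200\rho)\rfloor\le s\le2\kappa+2 .
$$

## 6. Concluding discussion

Under Condition 1, neither sorting nor approximate efficiency can be inferred from complementarity and pairwise stability. Appealing to strong stability need not help, since under the assumptions of Theorem 3 it leaves no prediction at all.

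The construction has clear restrictions. The quota is even and exceeds 1000, as we have not optimized constants. The population sizes form a geometric sequence. We do not prove existence for other sizes or for weak spillovers. Theorem 2 shows that some stable networks lose almost all attainable welfare, but it does not show that all do, or that $\gamma$ is the worst exponent. Finally, the analysis is static and does not say which networks a process of link formation would reach.

## Appendix A. Auxiliary results

We use two published facts.

**Fact 1** (the Schwartz–Zippel lemma; Schwartz, 1980). A nonzero polynomial of total degree at most two in $L$ variables over $F$ has at most $2d^{L-1}$ zeros in $A^L$.

**Fact 2** (Bollobás and Fernandez de la Vega, 1982). Fix $\kappa\ge3$. As $n\to\infty$ with $\kappa n$ even, there are $\kappa$-regular graphs on $n$ vertices with diameter $(1+o(1))\ln n/\ln(\kappa-1)$.

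Condition 1 gives $d\ge500$ and $q\le1.002\,d$. In particular

$$
\sum_{e\ge1}(e+1)(e+2)d^{-e}\le\frac{6.1}{d},\qquad\sum_{e\ge2}(e+1)(e+2)d^{-e}\le\frac{12.1}{d^2}.\tag{3}
$$

**Sheets.** A *sheet* is a set $\{(b,f(b),h):b\in A^L\}$, where the phase $h$ is fixed and $f$ is a polynomial of degree at most two. A sheet has $d^L$ members. By Fact 1 it determines its polynomial, and two distinct sheets share at most $2\Lambda$ members.

An *extended position* is a triple $(a,y,h)$ whose word may lie anywhere in $F^L$. Formula (2) defines extended positions $i_c^\pm$ for every $c\in F$. Write $\langle a,b\rangle=\sum_la_lb_l$ and $Q(b)=\sum_{l<L}b_lb_{l+1}$. For an extended position $i=(a,y,h)$, let $S_i^+$ and $S_i^-$ be the sheets with phases $h+1$ and $h-1$ and polynomials

$$
f_i^+(b)=y+\langle a,b\rangle+a_Lb_1+Q(b),\qquad f_i^-(b)=y-\langle a,b\rangle-a_1b_L-Q(a).\tag{4}
$$

**Lemma 1.** *(i) For a position $i$, the set reached by $L$ forward steps is $S_i^+$, and the set reached by $L$ backward steps is $S_i^-$.*

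*(ii) The sheets $S_i^\pm$, over all extended positions and both signs, are distinct.*

*Proof.* (i) Append $b_1,\dots,b_L$ in turn and put $b_0=a_L$. Step $l$ adds $b_l(a_l+b_{l-1})$ to the checksum, and in total the phase rises by $L\equiv1$. This gives $S_i^+$. A position is reached from $i$ by backward steps exactly when it reaches $i$ by forward steps. Exchanging $a$ and $b$ gives $S_i^-$.

(ii) The quadratic part of the polynomial is $Q$ or $0$, which determines the sign. The linear coefficients of $f_i^+$ are $a_1+a_L,a_2,\dots,a_L$, and those of $-f_i^-$ are $a_1,\dots,a_{L-1},a_L+a_1$. They determine $a$. The constant term then determines $y$, and the phase determines $h$. ∎

**Cylinders.** A *cylinder of dimension $\ell$* is a set of positions defined by prescribing the phase and $\max(L-\ell,0)$ of the letters. It has at most $qd^\ell$ members, of which at most $d^\ell$ lie on any one sheet.

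The *height* of a walk at a given time is the number of forward steps so far minus the number of backward steps. Its *span* is the greatest height minus the least, counting the initial height zero. A walk is *straight* if all its steps have the same direction.

**Lemma 2.** *Let $j$ be a position.*

*(i) A walk with span $\ell$ and final height $\eta$ has length at least $2\ell-|\eta|$. For $1\le e\le r$, the walks from $j$ with length at most $r$ and span $r-e$ end in a union of at most $(e+1)(e+2)$ cylinders of dimension $r-e$.*

*(ii) $|B_r(j)|\le9d^r$.*

*(iii) $B_L(j)$ is contained in the union of $S_j^+$, $S_j^-$, six cylinders of dimension $L-1$ and a remainder of at most $13\Lambda$ positions. It meets any sheet other than $S_j^\pm$ in at most $11\Lambda$ positions.*

*Proof.* (i) Let the heights range from $-\alpha$ to $\beta$, so that $\ell=\alpha+\beta$. Visiting both extremes and ending at $\eta$ takes at least $2\ell-\eta$ or $2\ell+\eta$ steps, depending on which extreme comes first.

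The letter initially in place $l$ never leaves the word if $\beta<l\le L-\alpha$, and it ends in place $l-\eta$. The final phase is determined by $\eta$. So each triple $(\alpha,\beta,\eta)$ confines the endpoint to one cylinder of dimension $\ell$.

If the length is at most $r$ and $\ell=r-e$, then $\ell-|\eta|\le e$. For $\eta\ge0$ this says that the nonnegative integers $\alpha$ and $\beta-\eta$ have sum at most $e$. They determine the triple, so there are at most $(e+1)(e+2)/2$ triples. The case $\eta\le0$ is symmetric.

(ii) Walks of span $r$ and length at most $r$ are straight and have at most $2d^r$ endpoints. By (i) and (3), the other walks have at most $6.1\,qd^{r-1}\le7d^r$ endpoints.

(iii) Take $r=L$. Straight walks of length $L$ give $S_j^\pm$, and $e=1$ gives six cylinders. By (3), the cylinders with $e\ge2$ contain at most $12.1\,qd^{L-2}\le13\Lambda$ positions, of which at most $12.1\,d^{L-2}\le\Lambda$ lie on a given sheet. Any other sheet therefore meets $B_L(j)$ in at most $(2+2+6+1)\Lambda$ positions. ∎

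## Appendix B. Proofs

### B.1. Network structure

**Proof of Proposition 2.** Fix $i=(a,y,h)$ and put $\sigma(b)=a_1+a_L+b_1+b_L$. Substituting (2) in (4) shows that, for fixed $b$, the polynomial of each sheet below is an affine function of $c$.

| Sheet | Phase | Coefficient of $c$ |
|---|---|---|
| $S^+_{i_c^+}$ | $h+2$ | $\sigma(b)$ |
| $S^-_{i_c^-}$ | $h+1$ | $-\sigma(b)$ |
| $S^+_{i_c^-}$ | $h$ | $b_1-a_L$ |
| $S^-_{i_c^+}$ | $h$ | $a_1-b_L$ |

For $c\in A$ these sheets lie in $B_{L+1}(i)$, by Lemma 1.

*Step 1: agents beyond distance $L+1$.* When a coefficient in the table is nonzero, every checksum is attained by some $c\in F$. Hence $N\setminus B_{L+1}(i)$ is covered by:

- the $4m$ sheets in the table with $c\notin A$;
- the set $H$ of positions whose word satisfies $\sigma(b)=0$;
- the $qd^{L-2}$ positions of phase $h$ with $b_1=a_L$ and $b_L=a_1$.

By Lemma 1(ii), none of the $4m$ sheets equals $S_j^\pm$. So each meets $B_L(j)$ in at most $11\Lambda$ positions.

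On $H$, each of $b_1$ and $b_L$ determines the other. Thus $H$ meets a sheet in at most $\Lambda$ positions, and a cylinder of dimension $L-1$ in at most $qd^{L-2}$. Lemma 2(iii) gives

$$
|B_L(j)\setminus B_{L+1}(i)|\le44m\Lambda+\big(2\Lambda+6qd^{L-2}+13\Lambda\big)+qd^{L-2}\le(44m+23)\Lambda .
$$

*Step 2: agents beyond distance $L+2$.* If $P,P'\subseteq F$ have $d$ elements each, every nonzero $\zeta\in F$ is the product of an element of $P$ and an element of $P'$. Indeed, the sets $P\setminus\{0\}$ and $\{\zeta/p:p\in P'\setminus\{0\}\}$ intersect, because $2(d-1)>q-1$.

Step forward from $i$ with letter $c$ and then backward with letter $c'$. This reaches the position $((c',a_2,\dots,a_L),\,y+c(a_1-c'),\,h)$. Then $L$ forward steps writing $b$ end in phase $h+1$ with checksum

$$
f_i^+(b)+(c-b_1)(a_1-c').
$$

As $c$ and $c'$ range over $A$, the product takes every nonzero value, and it is zero for $c'=a_1$. So all of phase $h+1$ is within distance $L+2$ of $i$. The same argument applied to a position of phase $h+2$ shows that it is within $L+2$ of $i$. A position of phase $h$ is then within $L+2$ of any partner of $i$, so $B_{L+3}(i)=N$. With Lemma 2(ii) this proves (a).

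Next take $L+2$ forward steps from $i$, writing $c$, $c'$ and then $b$. They end in phase $h$ with checksum

$$
f_*(b)+(c+a_2+b_1+b_L)(c'+a_1+a_L+b_{L-1}),
$$

where

$$
f_*(b)=y+\sum_{l\le L-2}a_{l+2}b_l+Q(b)-(a_2+b_1+b_L)(a_1+a_L+b_{L-1}).
$$

Again the product takes every nonzero value. So $N\setminus B_{L+2}(i)$ lies on the sheet with polynomial $f_*$ and phase $h$. Since $L\ge4$, the monomial $b_1b_{L-1}$ occurs in $f_*$ but not in $f_j^\pm$. This sheet therefore meets $B_L(j)$ in at most $11\Lambda$ positions.

The product also takes the value zero unless $-(a_1+a_L+b_{L-1})\notin A$, which happens for at most $m$ values of $b_{L-1}$. Hence $|N\setminus B_{L+2}(i)|\le m\Lambda$. This completes (b).

*Step 3: irreplaceable links.* Let $k=i_c^+$ with $c\in A$. Consider a walk of length at most $L+1$ from $i$ that ends in $S_k^+$ and does not begin with $ik$. It ends in phase $h+2$, so its final height satisfies $\eta\equiv2\pmod3$. There are three cases.

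- *The span is $L+1$.* The walk is straight, and it goes forward because $-(L+1)\equiv1$. It starts with a letter $c'\ne c$. By the first row of the table, its final word satisfies $\sigma(b)=0$. This allows at most $\Lambda$ endpoints in $S_k^+$.
- *The span is $L$.* Lemma 2(i) gives $|\eta|\in\{L-1,L\}$, and $\eta\equiv2$ forces $\eta=-L$. The length has the parity of $\eta$, so it equals $L$. The walk thus ends in $S_i^-$, which allows at most $2\Lambda$ endpoints in $S_k^+$.
- *The span is at most $L-1$.* Lemma 2(i) with $r=L+1$, together with (3), allows at most $12.1\Lambda$ endpoints in $S_k^+$.

Remove all these endpoints from $S_k^+$ and call the rest $E_{ik}$. It has at least $(d-16)\Lambda$ members. It excludes $i$, since the third case includes the walk of length zero. If $j\ne k$ then $S_k^+\ne S_j^\pm$, so $|E_{ik}\cap B_L(j)|\le11\Lambda$.

For $k=i_c^-$ use $S_k^-$, for which $\eta\equiv1$. A walk of span $L+1$ now goes backward, and the second row of the table applies. A walk of span $L$ has $\eta=L$ and ends in $S_i^+$. The counts are the same. ∎

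### B.2. Existence

**Proof of Theorem 1.** Let a coalition $t$ with $|t|\le d/(100\rho)$ move from $\mu_L$ to $\mu'$. Suppose member $i$ loses $\lambda_i$ links and gains $g_i$. Her quota was full, so $g_i\le\lambda_i$. Let $J\subseteq t$ be the set of agents who gain a link. Then

$$
g_i\le|J|\le\frac d{100},\qquad|J|\le\sum_{i\in t}\lambda_i .
$$

Write $B_r$ for balls in $\mu_L$ and $B'_r$ for balls in $\mu'$, with $B_{-1}=\emptyset$. Take a path in $\mu'$ of length at most $r$ from a member $i$, and consider its last new link. One of the following holds.

1. It has no new link. It is then a path in $\mu_L$ that does not begin with a deleted link.
2. Its last new link is its first link. It then ends in $B_{r-1}(j)$ for one of the $g_i$ new partners $j$ of $i$.
3. Its last new link comes later. It then ends in $B_{r-2}(j)$ for some $j\in J$.

*Gains.* Parts (a) and (b) of Proposition 2 give

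$$
|B'_r(i)\setminus B_r(i)|\le
\begin{cases}
9(g_i+|J|/d)\,d^{r-1},&r\le L,\\
\big((44m+23)g_i+9|J|\big)\Lambda,&r=L+1,\\
\big(mg_i+11|J|\big)\Lambda,&r=L+2,\\
0,&r\ge L+3 .
\end{cases}
$$

Measure utility in units of $(1-\delta)(\delta d)^L$. Since $\delta d\ge500\rho$, we have $9\sum_{r=1}^L(\delta d)^{r-1-L}\le10/(\delta d)$. By (1), the agents who enter the balls around $i$ add at most

$$
\rho\left[\frac{10(g_i+|J|/d)}{\delta d}+\frac{(45m+23)g_i+20|J|}{d}\right]\le0.16\,g_i+\frac{21\rho|J|}{d}
$$

to her utility. Here we used that each of $1/(\delta d)$, $1/d$ and $m/d$ is at most $1/(500\rho)$.

*Losses.* Suppose $ik$ is deleted, and take $r=L+1$. No path of the first kind reaches $E_{ik}$. New partners of $i$ differ from $k$, so by Proposition 2(c) paths of the second kind reach at most $11g_i\Lambda$ of its members. By Proposition 2(a), paths of the third kind reach at most $9|J|\Lambda$. The number of members of $E_{ik}$ outside $B'_{L+1}(i)$ is therefore at least

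$$
(d-16-20|J|)\Lambda\ge0.75\,d^L .
$$

The sets $E_{ik}$ for different $k$ are disjoint by their defining property, and values are at least one. So $i$ loses at least $0.75\lambda_i$ units.

Summing over the coalition and using $\rho|t|/d\le0.01$, we obtain

$$
\frac{\sum_{i\in t}[u_i(\mu')-u_i(\mu_L)]}{(1-\delta)(\delta d)^L}\le-0.59\sum_{i\in t}\lambda_i+0.21|J|\le-\frac13\sum_{i\in t}\lambda_i .
$$

The last sum counts every deleted link at least once, and every move deletes a link because all quotas are full. Finally, Condition 1 gives $\kappa/(200\rho)\ge5$, so pairs are covered. ∎

### B.3. Sorting and welfare

**Proof of Theorem 2.** (i) We use a marker argument of the kind familiar from symbolic dynamics. Distances between distributions are in total variation.

Fix $\varepsilon>0$. For a large enough integer $k$ we have $d^{-k}\le\varepsilon$, and there are maps $\chi_0,\chi_1:A^k\to X$ such that, for uniform $\xi\in A^k$, the law of $(\chi_0(\xi),\chi_1(\xi))$ is within $\varepsilon$ of $\pi$. Fix a string of $k$ letters as a marker.

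Let $T(a)$ be the place where the first occurrence of the marker in the word $a$ begins. Call $a$ *good* if the marker occurs and $T(a)+2k-1\le L$. For good $a$, let $\xi(a)$ be the $k$ letters after that occurrence. The share of good words tends to one as $L\to\infty$. The event $T(a)=l$ depends only on the first $l+k-1$ letters. So for a uniformly drawn good word, $\xi(a)$ is uniform given $T(a)$.

Label a position with a good word $a$ by the type $\chi_{T(a)\bmod2}(\xi(a))$, and label the other positions arbitrarily. Draw a uniform link by drawing a position and one of its forward partners. With probability at least $1-\varepsilon-o(1)$, the first word $a$ is good and $T(a)>1$. The partner's word is then good, with the same $\xi$ and with $T$ smaller by one. The two labels are thus $\chi_0(\xi)$ and $\chi_1(\xi)$ in some order. As $\pi$ is symmetric, the mixing pattern of the labels is within $2\varepsilon+o(1)$ of $\pi$.

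All degrees are equal, so the shares of the labels are within $2\varepsilon+o(1)$ of $\varphi$. We can match the actual numbers of each type by changing at most $(2\varepsilon+o(1))n$ labels. This affects at most a share $4\varepsilon+o(1)$ of the links. Hence some placement has a pattern within $6\varepsilon+o(1)$ of $\pi$. Letting $\varepsilon$ tend to zero slowly proves (i).

(ii) By (1) and Proposition 2(a), every agent in $\mu_L$ has

$$
\sum_{j\ne i}w_{ij}\le9\sum_{r=1}^L\delta^{r-1}d^r+n\delta^L\le10\,\delta^{L-1}d^L+n\delta^L\le2n\delta^L .\tag{5}
$$

Since $d^L=n/(3q)$, her utility is at most a constant times $n^{1-\ln(1/\delta)/\ln d}$.

Now let each type form its own graph as in Fact 2, which is possible because $\kappa$ is even. Every agent then reaches a positive fraction of the population within distance $(1+o(1))\ln n/\ln(\kappa-1)$. Her utility is at least $n^{1-\ln(1/\delta)/\ln(\kappa-1)-o(1)}$. Dividing the two bounds proves (ii). ∎

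**Proof of Proposition 1.** Set transfers to zero. Moves that only delete links benefit nobody, and moves within one type are covered by Theorem 1.

Suppose agents $i$ and $j$ of different types link. Agent $i$ must delete some link $ik$. The new link is the only one between the two types, so it shortens no path within her own type. By Proposition 2(c) she loses at least

$$
(1-\delta)\delta^L(d-16)\Lambda\ge0.96\,(1-\delta)(\delta d)^L .
$$

By (5), her gain from the other type is at most

$$
z(x_i,x_j)\big(1+2n_L\delta^{L+1}\big)\le7z(x_i,x_j)(\delta d)^{L+1}\le\tfrac78(1-\delta)(\delta d)^L .
$$

The same bounds hold for $j$, so both are worse off. ∎

### B.4. Limits to stability

**Proof of Proposition 3.** The hypothesis is equivalent to $\rho(1-\delta)>1+\delta(\kappa-1)$. For any network we find values in $\{1,\rho\}$ at which some pair gains in total.

Suppose first that all components are cliques. There are at least two, since $n>\kappa+1$. Take $i$ and $j$ in different components, and let them value each other at $\rho$ and everyone else at 1. Each deletes one link, if she has any, and they link with each other. Each loses at most 1 and gains at least $\rho>1$.

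Otherwise there are triples $(i,k,j)$ with $ik,kj\in\mu$ and $p_{ij}=2$. Fix one shortest path from each agent to each agent she can reach. Let $W_{ikj}$ be the sum of $w_{iv}$ over those $v$ whose chosen path from $i$ begins $i,k,j$, and put $W_{ik}=\sum_jW_{ikj}$. This sum has at most $\kappa-1$ terms. Hence the numbers

$$
D_{ikj}=(\kappa-1)W_{ikj}-W_{ik}
$$

have a nonnegative sum over all triples, and some triple has $D_{ikj}+D_{jki}\ge0$.

For this triple, let $i$ and $j$ delete their links to $k$ and link with each other. Set $z_{iv}=\rho$ if $v=j$ or the chosen path to $v$ begins $i,k,j$, and set $z_{iv}=1$ otherwise. Define the values of $j$ symmetrically.

Chosen paths from $i$ that do not begin with $ik$ avoid $k$, so they survive. Those that begin $i,k,j$ are shortened by one step, and $j$ moves from distance two to distance one. At worst $i$ loses $k$ and all the other agents she reached through $k$. Her utility therefore changes by at least

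$$
\rho(1-\delta)\max\{1,W_{ikj}/\delta\}-1-W_{ik}>(\kappa-1)W_{ikj}-W_{ik}=D_{ikj}.
$$

Likewise the utility of $j$ changes by more than $D_{jki}$. The total change is positive. ∎

**Proof of Theorem 3.** Suppose $\mu$ is $(2\kappa+3)$-stable. In every move below, both ends of each changed link belong to the coalition. Transfers with outsiders are then unaffected, so the move cannot raise the members' total utility.

Let $K$ bound the absolute values of the first and second partial derivatives of $z$, and let $\theta=\min\partial_2z>0$. Put $\Omega=\max_i\sum_{v\ne i}w_{iv}$. For every $r$ we have $\Omega\le\kappa^{r+1}+n\delta^r$, so $\Omega=o(n)$ uniformly over networks.

*Step 1: all but boundedly many agents have someone at distance two.* Any two agents with spare capacity are linked, since otherwise both would gain by linking. So these agents lie in one component. An agent with nobody at distance two belongs to a component of at most $\kappa+1$ agents. With at most one exception, such components are therefore cliques of size $\kappa+1$.

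Choose an oriented link in each of these cliques, and fix $\varepsilon>0$ with $K\varepsilon<\delta\min z$. If the number of cliques exceeds a constant depending on $\varepsilon$ and $I$, two chosen links $ii'$ and $jj'$ satisfy $|x_i-x_j|\le\varepsilon$ and $|x_{i'}-x_{j'}|\le\varepsilon$. Replace them by $ij'$ and $ji'$. Since $\kappa\ge2$, agent $i'$ stays within distance two of $i$. So $i$ gains at least

$$
z(x_i,x_{j'})-(1-\delta)z(x_i,x_{i'})\ge\delta\min z-K\varepsilon>0 .
$$

The other three gain likewise, a contradiction. Hence at most $C$ agents have nobody at distance two, where $C$ does not depend on $n$ or $\mu$.

*Step 2: exchanging positions.* Fix $R\ge5$ with $(\kappa+3)K\delta^{R-3}\le\delta\theta/2$. A ball of radius $R-1$ holds at most $\kappa^R$ agents. We can thus choose greedily a set $Y$ of at least $(n-C)/\kappa^R$ agents, at pairwise distance at least $R$, each of whom has someone at distance two. Define

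$$
\Phi_i=\sum_{v\ne i}w_{iv}\,\partial_1z(x_i,x_v)+\sum_{v\in\nu_i}\partial_2z(x_v,x_i),
$$

so that $|\Phi_i|\le2K\Omega$.

Let $i$ and $j$ be consecutive in $Y$ when it is ordered by type, with $\Delta=x_j-x_i>0$. Let $k$ be at distance two from $i$. The coalition $\{i,j,k\}\cup\nu_i\cup\nu_j$ has at most $2\kappa+3$ members and can exchange the positions of $i$ and $j$. With weights taken in $\mu$, the joint utility of $i$ and $j$ changes by

$$
\sum_{v\ne i,j}(w_{iv}-w_{jv})\,[z(x_j,x_v)-z(x_i,x_v)],
$$

and the utility of any other agent $v$ changes by $(w_{vi}-w_{vj})[z(x_v,x_j)-z(x_v,x_i)]$. The last bracket lies between $\theta\Delta$ and $K\Delta$.

Expand the terms that carry weights to $i$ around $x_i$, and those that carry weights to $j$ around $x_j$. Each bracket differs from its linear approximation by at most $K\Delta^2$. After division by $\Delta$, the changes in utility are at least

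$$
\begin{aligned}
\{i,j\}:&\quad\sum_{v\ne i}w_{iv}\partial_1z(x_i,x_v)-\sum_{v\ne j}w_{jv}\partial_1z(x_j,x_v)-2K\delta^{R-1}-2K\Omega\Delta,\\
\nu_i:&\quad\sum_{v\in\nu_i}\partial_2z(x_v,x_i)-\kappa K\delta^{R-2}-K\Omega\Delta,\\
\nu_j:&\quad-\sum_{v\in\nu_j}\partial_2z(x_v,x_j)-K\Omega\Delta,\\
\{k\}:&\quad\delta\theta-K\delta^{R-3}.
\end{aligned}
$$

The four groups are disjoint, and their total change is not positive. By the choice of $R$,

$$
\frac{\delta\theta}2\le\Phi_j-\Phi_i+4K\Omega\,(x_j-x_i).
$$

Sum this over consecutive pairs in $Y$. With $|I|$ the length of the interval, the sum telescopes to

$$
(|Y|-1)\,\frac{\delta\theta}2\le4K\Omega\,(1+|I|).
$$

The left side grows linearly in $n$ and the right side is $o(n)$. This is a contradiction for large $n$. ∎
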